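\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Shuffling Gradient Descent-Ascent with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Zhu, So, Cui, and Sun proved that shuffling gradient descent-ascent (GDA) with variance reduction finds an $\epsilon$-stationary point of a smooth nonconvex-strongly concave finite-sum minimax problem in $\mathcal{O}(\kappa^2\epsilon^{-2})$ epochs, where $\kappa$ is the condition number. We give a short, self-contained proof of their theorem. Once each variable is divided by the square root of its step size, an induction shows that an epoch is a single GDA step with relative error at most $1/6$. Completing a square shows that every such step decreases the standard potential function. The argument needs neither second-moment estimates of the inner iterates nor a recurrence with parameter-dependent coefficients. Under the original assumptions, it halves the original bound and lowers the required step size ratio from $14\kappa^2$ to $9\kappa^2$.
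\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a model against an adversary on a fixed dataset, as in adversarial or distributionally robust learning, gives rise to the finite-sum minimax problem
\begin{equation}\tag{P}\label{prob}
\min_{x\in\mathbb{R}^d}\max_{y\in\mathbb{R}^d} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y).
\end{equation}
We consider the nonconvex-strongly concave (NC-SC) case, in which the components $f_i$ are smooth, their average is strongly concave in $y$, and no convexity in $x$ is assumed.

The basic method for this case is two-timescale gradient descent-ascent (GDA). Lin, Jin, and Jordan \cite{LJJ} showed that it reaches an $\epsilon$-stationary point in $\mathcal{O}(\kappa^2\epsilon^{-2})$ full-gradient steps, where $\kappa$ is the condition number. Shuffling methods instead visit the components one at a time, without replacement, which makes their gradient estimates biased. They have been analyzed for minimax problems in \cite{Das,ChoYun,TranDinh}; see also the survey \cite{survey}. For minimization, shuffling has been combined with the variance-reduced estimator of \cite{SVRG} in, e.g., \cite{Malinovsky,Medyakov}.

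Jiang, Zhu, So, Cui, and Sun \cite{Jiang} applied this combination to \eqref{prob} and obtained the gradient complexity $\mathcal{O}(n\kappa^2\epsilon^{-2})$ of deterministic GDA. Their proof, the only one of this theorem that we know, uses the potential function of Cho and Yun \cite{ChoYun}. It first bounds the change of the potential over an epoch by seven terms. It then estimates the sum of squared deviations of the inner iterates, merges the two results into a recurrence, and checks that two coefficients depending on all the parameters are large enough. Since the resulting rate is that of plain GDA, we ask:

\textit{Can a whole epoch be analyzed as one GDA step, with no loss in the constants or in the range of step sizes?}

We show that it can. Our contributions are the following.
\begin{itemize}
\item We derive the main theorem of \cite{Jiang} from two short facts, which hold in rescaled variables and involve only absolute constants. A GDA step with relative error at most $1/6$ decreases the potential (Lemma \ref{lem:descent}), and every epoch is such a step (Lemma \ref{lem:bias}). Only textbook inequalities for smooth or strongly concave functions are used without proof.
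\item The resulting statement is slightly stronger than the original. The bound is halved, the step size ratio may be as small as $9\kappa^2$ instead of $14\kappa^2$, and the indices used in an epoch need not form a permutation.
\end{itemize}

The ingredients have precedents. The potential, including the weight $\lambda=4$, is from \cite{ChoYun}, which builds on \cite{Yang,Das}. Viewing a pass through the data as a gradient step with an error is classical \cite{BT}, as is the relative error model \cite{Polyak}, which is studied for GDA in \cite{Vasin}. An and Lu \cite{AnLu} rescale by the square root of the step size ratio to analyze continuous-time GDA on quadratic games. Our observation is that, after this rescaling, the descent argument needs nothing from the epoch except one relative error bound.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $[n]:=\{1,\ldots,n\}$.

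Section \ref{sec:setup} states the assumptions, and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:analysis} proves the theorem, and Section \ref{sec:conclusion} concludes.

\section{Problem Setup and Preliminaries}\label{sec:setup}

Our hypotheses are those of \cite{Jiang}.

\begin{assumption}\label{ass}
There are constants $l\ge\mu>0$, with ratio $\kappa:=l/\mu$, such that:
\begin{itemize}
\item[(i)] every $f_i$ is differentiable and, for all $x,y,x',y'$,
\[
\|\nabla f_i(x,y)-\nabla f_i(x',y')\|\le l(\|x-x'\|+\|y-y'\|);
\]
\item[(ii)] $f(x,\cdot)$ is $\mu$-strongly concave for every $x$.
\end{itemize}
\end{assumption}

Let $y^*(x)$ be the maximizer of $f(x,\cdot)$, and let $\Phi(x):=f(x,y^*(x))$. As is implicit in \cite{Jiang}, we take $\Phi^*:=\inf_x\Phi(x)$ to be finite, since the theorem is vacuous otherwise. We use two standard consequences of strong concavity:
\begin{align}
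\mu\|y-y^*(x)\|&\le\|\nabla_y f(x,y)\|,\label{eq:eb}\\
2\mu\,(\Phi(x)-f(x,y))&\le\|\nabla_y f(x,y)\|^2.\label{eq:pl}
\end{align}
We also use the Taylor bound: a function with $L$-Lipschitz gradient differs from its linearization by at most $\frac L2\|w\|^2$ at displacement $w$.

The following properties of $\Phi$ are well known (cf.\ \cite[Lemma 4.3]{LJJ}). We prove them for completeness.

\begin{lemma}\label{lem:phi}
Under Assumption \ref{ass}, $\Phi$ is differentiable and, for all $x,y,w$,
\begin{gather}
\Phi(x+w)\le\Phi(x)+\langle\nabla\Phi(x),w\rangle+\kappa l\|w\|^2,\label{eq:upper}\\
\|\nabla\Phi(x)-\nabla_x f(x,y)\|\le\kappa\|\nabla_y f(x,y)\|.\label{eq:track}
\end{gather}
\end{lemma}

\begin{proof}
Put $y^*=y^*(x)$. Since $\nabla_y f(x,y^*)=0$, we have $\|\nabla_y f(x+w,y^*)\|\le l\|w\|$, so \eqref{eq:pl} gives
\[
0\le\Phi(x+w)-f(x+w,y^*)\le\tfrac{\kappa l}{2}\|w\|^2 .
\]
Hence $\Phi$ is differentiable at $x$, with $\nabla\Phi(x)=\nabla_x f(x,y^*)$. Adding the Taylor bound for $f(\cdot,y^*)$ and using $l\le\kappa l$ gives \eqref{eq:upper}. The left side of \eqref{eq:track} is at most $l\|y-y^*\|$, so \eqref{eq:track} follows from \eqref{eq:eb}.
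\end{proof}

\begin{definition}
We call $x$ an $\epsilon$-stationary point of \eqref{prob} when $\|\nabla\Phi(x)\|\le\epsilon$.
\end{definition}

\section{Shuffling Gradient Descent-Ascent with Variance Reduction}\label{sec:alg}

Algorithm \ref{alg} restates the method of \cite{Jiang}. Each epoch computes one full gradient and then takes $n$ simultaneous descent-ascent steps with the estimator of \cite{SVRG}. The order $\pi$ may be fixed in advance (incremental gradient), drawn once (shuffling once), or redrawn in every epoch (random reshuffling). The analysis is the same in all three cases.

\begin{algorithm}
\caption{Shuffling GDA with Variance Reduction \cite{Jiang}}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input}: $x_0,y_0\in\mathbb{R}^d$, step sizes $\eta_1,\eta_2>0$, horizon $T$
\For{$t=0,\ldots,T$}
\State Select an order $\pi=(\pi^0,\ldots,\pi^{n-1})$ of $[n]$
\State Compute $\nabla f(x_t,y_t)$ and set $(x_t^0,y_t^0)=(x_t,y_t)$
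\For{$j=0,\ldots,n-1$}
\State $(h,k)=\nabla f(x_t,y_t)+\nabla f_{\pi^j}(x_t^j,y_t^j)-\nabla f_{\pi^j}(x_t,y_t)$
\State $x_t^{j+1}=x_t^j-\frac{\eta_1}{n}h$,\quad $y_t^{j+1}=y_t^j+\frac{\eta_2}{n}k$
\EndFor
\State $(x_{t+1},y_{t+1})=(x_t^n,y_t^n)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section, Assumption \ref{ass} holds and
\begin{equation}\label{eq:steps}
0<\eta_2\le\frac1{8l},\qquad 0<\eta_1\le\frac{\eta_2}{9\kappa^2}.
\end{equation}
As in \cite{ChoYun,Jiang}, we measure progress by the nonnegative potential
\[
\mathcal{P}_4(x,y):=4(\Phi(x)-\Phi^*)+\Phi(x)-f(x,y).
\]
We absorb the step sizes into the variables by setting
\[
z=(p,q):=\big(x/\sqrt{\eta_1},\ y/\sqrt{\eta_2}\big).
\]
Write $F_i(z):=f_i(x,y)$, $F(z):=f(x,y)$, and $\Psi(p):=\Phi(x)$. The potential becomes $V(z):=5\Psi(p)-F(z)-4\Phi^*$. Define the descent-ascent directions
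\[
G_i:=(-\nabla_pF_i,\nabla_qF_i),\qquad G:=(-\nabla_pF,\nabla_qF).
\]
Since $\nabla_p=\sqrt{\eta_1}\,\nabla_x$ and $\nabla_q=\sqrt{\eta_2}\,\nabla_y$, an inner step of Algorithm \ref{alg} reads
\begin{equation}\label{eq:inner}
\begin{aligned}
z_t^{j+1}&=z_t^j+\tfrac1n\big(G(z_t)+e_t^j\big),\\
e_t^j&:=G_{\pi^j}(z_t^j)-G_{\pi^j}(z_t).
\end{aligned}
\end{equation}
Moreover, Assumption \ref{ass}(i), condition \eqref{eq:steps}, and the Cauchy--Schwarz inequality give
\begin{align*}
&\|\nabla F_i(z)-\nabla F_i(z')\|\\
&\quad\le\sqrt{\eta_2}\,l\big(\sqrt{\eta_1}\|p-p'\|+\sqrt{\eta_2}\|q-q'\|\big)\\
&\quad\le\tfrac1{24}\|p-p'\|+\tfrac18\|q-q'\|\le\tfrac{\sqrt{10}}{24}\|z-z'\|.
\end{align*}
As $\sqrt{10}/24<1/7$, the maps $G_i$ and $\nabla F$ are $\frac17$-Lipschitz.

\subsection{Basic Descent Property}

The first lemma concerns one inexact GDA step and makes no reference to the finite sum.

\begin{lemma}\label{lem:descent}
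If $z=(p,q)$ and $\|e\|\le\frac16\|G(z)\|$, then
\[
V(z+G(z)+e)\le V(z)-2\|\nabla\Psi(p)\|^2 .
\]
\end{lemma}

\begin{proof}
Put $g=\nabla\Psi(p)$, $(u,v)=\nabla F(z)$, and $\delta=\frac16\|G(z)\|$. Then
\[
G(z)=(-u,v),\qquad \nabla V(z)=(5g-u,-v),
\]
so $\|u\|^2+\|v\|^2=36\delta^2$ and $\|\nabla V(z)\|\le5\|g\|+6\delta$. By \eqref{eq:track} and \eqref{eq:steps}, $\|g-u\|\le\kappa\sqrt{\eta_1/\eta_2}\,\|v\|\le\frac13\|v\|$. Therefore
\begin{align*}
\langle\nabla V(z),G(z)\rangle
&=\tfrac52\|g-u\|^2-\tfrac52\|g\|^2-\tfrac32\|u\|^2-\|v\|^2\\
&\le-\tfrac52\|g\|^2-\tfrac{13}{18}\big(\|u\|^2+\|v\|^2\big)\\
&=-\tfrac52\|g\|^2-26\delta^2 .
\end{align*}
By \eqref{eq:upper} and the Taylor bound for $F$, the function $V$ exceeds its linearization at displacement $s$ by at most $(5\kappa l\eta_1+\frac1{14})\|s\|^2$. This is at most $\frac17\|s\|^2$, because $\kappa l\eta_1\le\frac1{72}$. For $s=G(z)+e$ we have $\|s\|\le7\delta$, and so
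\begin{align*}
&V(z+s)-V(z)\\
&\quad\le\langle\nabla V(z),G(z)\rangle+\|\nabla V(z)\|\,\|e\|+\tfrac17\|s\|^2\\
&\quad\le-\tfrac52\|g\|^2-26\delta^2+(5\|g\|+6\delta)\delta+7\delta^2\\
&\quad=-2\|g\|^2-\tfrac12(\|g\|-5\delta)^2-\tfrac12\delta^2.\qedhere
\end{align*}
\end{proof}

\subsection{Controlling the Bias}

The second lemma shows that the errors in \eqref{eq:inner} stay within this tolerance.

\begin{lemma}\label{lem:bias}
For every epoch $t$ and all $0\le j<n$, we have $\|e_t^j\|\le\frac16\|G(z_t)\|$.
\end{lemma}

\begin{proof}
Put $\delta=\frac16\|G(z_t)\|$, and suppose inductively that $\|e_t^i\|\le\delta$ for all $i<j$. Each of the first $j$ steps in \eqref{eq:inner} then has length at most $7\delta/n$, so $\|z_t^j-z_t\|\le7\delta$. Since $G_{\pi^j}$ is $\frac17$-Lipschitz, $\|e_t^j\|\le\delta$.
\end{proof}

\subsection{Main Convergence Theorem}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and let $0<\eta_2\le\frac1{8l}$ and $\eta_1=\eta_2/r$ with $r\ge9\kappa^2$. For every integer $T\ge0$ and every choice of the orders, the iterates of Algorithm \ref{alg} satisfy
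\begin{equation}\label{eq:main}
\frac1{T+1}\sum_{t=0}^T\|\nabla\Phi(x_t)\|^2\le\frac{\mathcal{P}_4(x_0,y_0)}{2(T+1)\eta_1}.
\end{equation}
In particular, the bound holds in expectation when the orders are random.
\end{theorem}

\begin{proof}
Summing \eqref{eq:inner} over $j$ gives $z_{t+1}=z_t+G(z_t)+e$ with $e=\frac1n\sum_{j=0}^{n-1}e_t^j$. By Lemma \ref{lem:bias}, $\|e\|\le\frac16\|G(z_t)\|$, so Lemma \ref{lem:descent} yields
\[
2\eta_1\|\nabla\Phi(x_t)\|^2=2\|\nabla\Psi(p_t)\|^2\le V(z_t)-V(z_{t+1}).
\]
Sum over $t=0,\ldots,T$ and use $V(z_{T+1})\ge0$.
\end{proof}

Theorem IV.1 of \cite{Jiang} asserts \eqref{eq:main} in expectation, for $r\ge14\kappa^2$, and without the factor $2$ in the denominator. It is therefore contained in Theorem \ref{thm}. For $\eta_2=\Theta(1/l)$, the right side is $\mathcal{O}(rl/(T+1))$, as stated there. An epoch evaluates at most $3n$ component gradients, so the complexity bound of \cite{Jiang} follows as well.

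\begin{corollary}
Under Assumption \ref{ass}, take $\eta_2=\frac1{8l}$ and $\eta_1=\frac1{72\kappa^2l}$. Then one of $x_0,\ldots,x_T$ is $\epsilon$-stationary as soon as
\[
T+1\ge36\,\kappa^2l\,\mathcal{P}_4(x_0,y_0)\,\epsilon^{-2}.
\]
This takes $\mathcal{O}(\kappa^2\epsilon^{-2})$ epochs and $\mathcal{O}(n\kappa^2\epsilon^{-2})$ component gradients.
\end{corollary}

\begin{remark}
Two choices account for the savings over \cite{Jiang}. First, the mismatch $\nabla\Phi-\nabla_xf$ is compared directly with $\nabla_yf$ through \eqref{eq:track}, so the gap $\Phi-f$ never appears as an error term. Second, after rescaling, the progress, the bias, and the step length are all measured by the single number $\delta$. The bound on the summed squared deviations in \cite[Lemma IV.2]{Jiang} is thus replaced by the triangle inequality. The recurrence in \cite[Lemma IV.3]{Jiang} and the estimates of its coefficients $C_1$ and $C_2$ are no longer needed.
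\end{remark}

\begin{remark}
The estimates in \cite{Jiang} make no essential use of randomness either, although they do use that $\pi$ is a permutation. Our proof allows arbitrary indices $\pi^j\in[n]$, including repeated or adaptively chosen ones. The bound \eqref{eq:main} is therefore due to variance reduction and small steps, and it does not by itself show an advantage of shuffling over other sampling rules.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In variables scaled by the square roots of the step sizes, an epoch of shuffling GDA with variance reduction is a GDA step with relative error at most $1/6$, and the standard NC-SC potential decreases under every such step. These two facts give the convergence theorem of \cite{Jiang} with slightly better constants. Improving the dependence on $n$ through cancellation among the errors $e_t^j$, which our proof does not use, is a natural next question.

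\end{document}
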